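\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\jb}{\bar\jmath}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{Almost global convergence of geometric PID attitude control on $\SO$ with uncertain inertia: a sharp damping condition for arbitrary integral gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
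This article studies the geometric PID attitude controller of Eslamiat, Wang and Sanyal when its feedforward term is inexact or absent. Only bounds on the inertia are known, the reference has bounded angular velocity and acceleration, and the disturbance torque is time varying and Lipschitz in the state. Let $\jb$ bound the moments of inertia, and normalize the attitude error function to unit maximal stiffness. If $k_D^2$ exceeds $\jb k_P$ by a fixed factor and $k_P$ is large relative to the reference and disturbance bounds, then almost every solution converges exponentially to a single motion near the reference. The integral gain has no upper limit. Tracking is exact when the torque that the feedback must supply along the reference is constant. Otherwise the error is bounded in terms of the variation of that torque, and the bound is optimal up to a constant factor. The inequality $k_D^2>\jb k_P$ is also necessary for robust stability at every integral gain.
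\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Much of the appeal of PID control is that it can be used without a model of the plant. Global guarantees for such use are delicate. Exact gain regions for regulation are now known for classes of uncertain systems on Euclidean space~\cite{Zhao}, while some robot manipulators cannot be globally regulated by any classical PID law with scalar gains~\cite{ZZG}. In attitude control, topology rules out global asymptotic stabilization by continuous time-invariant feedback~\cite{Bhat}. The natural goal for a smooth law is therefore convergence from almost all initial states.

Geometric PD controllers reach this goal by using the gradient of a Morse function as the proportional term~\cite{Kod,MBD}. For tracking, a model-based feedforward term is added. It is often chosen to make the error dynamics autonomous, so that stable manifold theory applies; see~\cite{LFT} for a recent instance. Without an exact model the error dynamics are time varying, and the undesired equilibria are in general no longer equilibria.

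Several geometric PID laws are available. Zhang, Sarlette and Ling integrate the PD command and reject constant~\cite{ZSL} and state-dependent~\cite{ZLS} biases in regulation problems. Goodarzi, Lee and Lee~\cite{GLL} and Lee~\cite{Lee} obtain almost global tracking with known inertia and constant disturbances, and the sufficient condition in~\cite{GLL} leaves the integral gain free. The intrinsic controller of Maithripala and Berg~\cite{MB}, also used in~\cite{NBM}, tolerates parameter errors and constant disturbances and tracks constant velocity commands exactly. It uses a nominal model and an upper bound on the integral gain. Hybrid laws achieve global tracking~\cite{Lee,ILZ} and adaptive laws achieve exact tracking with unknown inertia~\cite{SFCB}, by means of switching or of additional estimator states.

Our starting point is the controller of Eslamiat, Wang and Sanyal~\cite{EWS}. Their Theorem~1 asserts asymptotically stable tracking with exact inertia and no disturbance, and its proof takes $k_I<k_D$. We keep their feedback, allow the feedforward term to be wrong or absent, and allow Lipschitz disturbances that depend on time, attitude and angular velocity. Under a damping condition and a stiffness condition on the gains, we prove the following.
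\begin{itemize}
\item Almost all solutions converge exponentially to one solution. The gains do not depend on the initial state, and $k_I$ may be arbitrarily large.
\item The convergence is exponential on average over any compact set of initial states, although individual solutions may linger near a half turn.
\item The limiting tracking error is bounded by the variation of the required torque rather than its size. A matching lower bound holds.
\end{itemize}
For a result that holds at every integral gain, the damping threshold is exact and the stiffness condition is necessary up to a constant. We know of no earlier almost global result for a smooth PID law on $\SO$ that follows time-varying references with no feedforward, and of no earlier exact threshold of this kind. We also show that Theorem~1 of~\cite{EWS} needs a condition linking the gains to the reference.

The proof builds on known ideas. Its basic Lyapunov function is of the type used in~\cite{GLL}, and earlier for manipulators in~\cite{Kelly}. The passage from a gradient-like system to almost global convergence under small perturbations follows the strategy of Angeli and Praly~\cite{AP}. We argue directly because we need constants independent of the gains, together with a volume estimate. The latter is related to the almost everywhere geometric decay of~\cite{VM}.

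Section~\ref{sec:form} states the assumptions, and Section~\ref{sec:err} gives the controller and the error dynamics. Section~\ref{sec:main} contains the convergence theorem and the error bounds. Section~\ref{sec:ex} treats the necessity of the gain conditions, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}
\subsection{Coordinate frames and notation}
The attitude $R\in\SO$ maps the body frame to the inertial frame, and $\Omega$ is the angular velocity in the body frame. We write $x^\times y=x\times y$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_1,e_2,e_3$ for the standard basis. The distance $d(R,R')\in[0,\pi]$ is the rotation angle of $R\T R'$. On $\SO\times\bR^6$, $\dist$ is the product distance and $\vol$ is the product of Haar and Lebesgue measure.

\subsection{Dynamics, reference and disturbance}
The body and the reference attitude $R_d$ satisfy
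\begin{equation}\label{eq:dyn}
\dot R=R\Omega^\times,\qquad J\dot\Omega=J\Omega\times\Omega+\tau+D(t,R,\Omega),\qquad \dot R_d=R_d(\Omega^d)^\times
\end{equation}
for $t\ge0$, where $\tau$ is the control torque. We assume the following for some $\jb>0$, $\kappa\ge1$ and $\nu\ge0$.
\begin{itemize}
\item[(A1)] The inertia $J$ is symmetric with eigenvalues in $[\jb/\kappa,\jb]$.
\item[(A2)] $\Omega^d$ is $C^1$ with $|\Omega^d|\le\nu$ and $|\dot\Omega^d|\le\nu^2$. The disturbance $D$ is continuous and
\[
|D(t,R,\Omega)-D(t,R',\Omega')|\le\jb\nu^2\,d(R,R')+\jb\nu\,|\Omega-\Omega'|.
\]
\end{itemize}
The disturbance need not be bounded, conservative or dissipative.

\section{Tracking error kinematics and dynamics}\label{sec:err}
Set $Q=R_d\T R$, $v=Q\T\Omega^d$ and $\omega=\Omega-v$, so that $\dot Q=Q\omega^\times$. Let $K=\diag(k_1,k_2,k_3)$ have distinct positive entries, and put
\[
\Psi(Q)=\tr\big(K(I-Q)\big),\qquad S(Q)=\sum_{i=1}^3k_i\,(Q\T e_i)\times e_i .
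\]
After relabeling the axes and absorbing a factor into $k_P$, we may assume that
\begin{equation}\label{eq:K}
k_1>k_2>k_3>0,\qquad k_1+k_2=1 .
\end{equation}
For gains $k_P,k_D,k_I>0$, the controller is
\begin{equation}\label{eq:law}
\begin{aligned}
M\dot F_I&=-k_PS(Q)-k_D\omega,\\
\tau&=k_IF_I-k_PS(Q)-k_D\omega+\hat J(Q\T\dot\Omega^d-\omega\times v)-\hat J\Omega\times v .
\end{aligned}
\end{equation}
Throughout, $M$ is any constant symmetric matrix with eigenvalues in $[\jb/\kappa,\jb]$, and $\hat J$ is any constant matrix with $\|\hat J\|\le\jb$. The choice $M=\hat J=J$ is the law of~\cite{EWS}. The choice $M=\jb I$, $\hat J=0$ is a three-term PID law that uses neither $J$ nor $\dot\Omega^d$.

With $\tilde J=J-\hat J$, the torque that the feedback must supply to hold the body on the reference is
\[
w(t)=\tilde J\dot\Omega^d-\tilde J\Omega^d\times\Omega^d-D(t,R_d,\Omega^d).
\]
We call it the residual torque and make one more assumption.
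\begin{itemize}
\item[(A3)] $w=w_0+w_1$, where $w_0$ is $C^1$, $|\dot w_0|\le\delta$ and $|w_1|\le\gamma$.
\end{itemize}
Thus $w$ may contain a constant of any size, and may grow linearly. Since $\dot v=Q\T\dot\Omega^d-\omega\times v$, equations \eqref{eq:dyn} and \eqref{eq:law} give
\begin{align}
J\dot\omega&=J\omega\times\omega+k_IF_I-k_PS-k_D\omega-w+f(t,Q,\omega),\label{eq:cl}\\
f&=w+Jv\times\omega+\tilde J(\omega+v)\times v-\tilde J(Q\T\dot\Omega^d-\omega\times v)+D(t,R_dQ,\omega+v).\nonumber
\end{align}
Here $f(t,I,0)=0$. Estimating term by term with $\|\tilde J\|\le2\jb$ yields
\begin{equation}\label{eq:flip}
|f(t,Q,\omega)-f(t,Q',\omega')|\le\jb(8\nu^2+5\nu|\omega|)\,d(Q,Q')+6\jb\nu|\omega-\omega'| .
\end{equation}
The closed loop state is $x=(Q,\omega,F_I)$. We measure the tracking error and the variation of $w$ by the dimensionless quantities
\[
\cE=d(Q,I)+\frac{k_D}{k_P}|\omega|,\qquad
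\eps=\frac1{k_P}\Big(\gamma+\frac{\jb\,\delta}{\mu}\Big),\qquad\text{where }\ \mu=\min\{k_I,\sqrt{k_Ik_D}\}.
\]

\section{Main Result}\label{sec:main}
The Morse property of $\Psi$ is well known (see~\cite[Lemma~1]{EWS}). The first lemma records it together with the facts that produce the exact damping threshold.

\begin{lemma}\label{lem:S}
Let $H(Q)=\tr(KQ)I-Q\T K$.
\begin{itemize}
\item[(a)] Along $\dot Q=Q\omega^\times$ one has $\dot\Psi=S\T\omega$ and $\dot S=H\omega$. Also $H\omega+\omega\times S=H\T\omega$.
\item[(b)] $|S|\le1$ and $\|H\|\le1$ on $\SO$. In particular, $S$ is $1$-Lipschitz.
\item[(c)] The zeros of $S$ are $Q_0=I$ and $Q_i=2e_ie_i\T-I$, $i=1,2,3$. The matrices $H_i=H(Q_i)$ are diagonal and invertible, $H_0=\diag(k_2+k_3,k_1+k_3,1)$, and $e_i\T H_ie_i<0$ for $i=1,2,3$.
\end{itemize}
\end{lemma}

\begin{proof}
The two derivatives follow from $\ddt Q\T e_i=Q\T e_i\times\omega$. The identity $(a\times b)^\times=ba\T-ab\T$ gives $S^\times=KQ-Q\T K=H-H\T$, which completes (a).

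For unit vectors $a,b$ we have $a\T S=-\tr(KQa^\times)$ and $a\T Hb=-\tr(KQb^\times a^\times)$. The matrices $Qa^\times$ and $Qb^\times a^\times$ have norm at most one and rank at most two. By von Neumann's trace inequality, both traces have modulus at most $k_1+k_2=1$.

If $S=0$, then $KQ$ is symmetric, so $K^2=(KQ)^2=Q\T K^2Q$. Hence $Q$ is diagonal, and conversely $S$ vanishes at diagonal $Q$. For $\{i,j,l\}=\{1,2,3\}$, the entries of $H_i$ in positions $i,j,l$ are $-k_j-k_l$, $k_i-k_l$ and $k_i-k_j$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $K$ as in \eqref{eq:K}, $\kappa\ge1$ and $\eta\in(0,1)$, there are $\eps_0,C_0>0$, depending on nothing else, with the following property. Suppose that (A1)--(A3) hold and that the gains satisfy
\begin{align}
\jb k_P&\le(1-\eta)k_D^2 &&\text{(damping)},\label{eq:damp}\\
\jb\nu^2/k_P+\eps&\le\eps_0 &&\text{(stiffness)}.\label{eq:stiff}
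\end{align}
Then all solutions of \eqref{eq:dyn}, \eqref{eq:law} exist for all $t\ge0$. The solution $x^*$ with $x^*(0)=(I,0,w_0(0)/k_I)$ has these properties.
\begin{itemize}
\item[(i)] Its tracking error satisfies $\cE(t)\le C_0\eps$ for all $t\ge0$. If $w=w_0$ is constant, then $x^*\equiv(I,0,w/k_I)$.
\item[(ii)] It is locally exponentially stable, uniformly in the initial time. Every solution that starts outside a closed subset of $\SO\times\bR^6$ of zero volume converges to $x^*$ exponentially.
\item[(iii)] For every compact $\cB\subset\SO\times\bR^6$ there are $C',c'>0$ such that
\[
\int_\cB\dist\big(x(t;x_0),x^*(t)\big)\,\mathrm d\!\vol(x_0)\le C'e^{-c't},\qquad t\ge0 .
\]
They depend only on $K,\kappa,\eta,\jb$, the gains, $\cB$ and a bound on $|w_0(0)|$.
\end{itemize}
\end{theorem}

For any $\nu,\gamma,\delta$ and $k_I$, both conditions can be met by taking $k_P$ large and then $k_D$ large. Increasing $k_I$ never violates them. If $w$ is bounded one may take $\delta=0$, and then they do not involve $k_I$.

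\begin{proof}
All hypotheses and conclusions are invariant under changes of units. Take $\jb$ as the unit of inertia and $k_D/k_P$ as the unit of time. Then $\jb=1$ and $k_P=k_D=k$, where $k$ is the original value of $k_D^2/(\jb k_P)$. Condition \eqref{eq:damp} reads $1/k\le1-\eta$.

Below, $c$ and $C$ denote positive constants that depend only on $K,\kappa,\eta$ and may change from line to line. Primed constants may depend on the data listed in (iii). Put
\[
\ell=8(\nu+\nu^2)/k,\qquad b_0=\pi\ell+\eps .
\]
As $k>1$, we have $\ell\le8(\sqrt{\eps_0}+\eps_0)$. So the choice of $\eps_0$ makes $\ell$ and $b_0\le1$ smaller than any finitely many thresholds depending on $K,\kappa,\eta$.

Let $\sigma=\min\{k_I,k\}$ and $m=\sqrt{k_I/\sigma}\ge1$. Then $\mu=\sigma m$, and either $\sigma=k$ or $m=1$. In the variables
\[
s=\omega+S,\qquad z=\frac{k_IF_I-w_0}{km},
\]
the closed loop becomes
\begin{equation}\label{eq:sz}
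\dot Q=Q(s-S)^\times,\qquad J\dot s=G+k(mz-s+p),\qquad \dot z=\sigma(u-mM^{-1}s),
\end{equation}
where $G=J\omega\times\omega+JH\omega$, $p=(f-w_1)/k$ and $u=-\dot w_0/(k\mu)$. This change of variables is bi-Lipschitz uniformly in $t$ and multiplies volume by a constant. By \eqref{eq:flip},
\[
|u|\le\eps,\qquad |p|\le\ell|\omega|+\ell\,d(Q,I)+\eps .
\]
Call $b\in[\eps,b_0]$ \emph{admissible} for a solution on a time interval if $|p|\le\ell|\omega|+b$ there. The value $b_0$ is always admissible. We will repeatedly use the following fact about a $C^1$ function $U(t)$:
\begin{equation}\label{eq:trap}
\text{if $\dot U\le-a^2$ whenever $U>L$, then }\ U(t)\le\max\{L,\,U(t_0)-a^2(t-t_0)\}\ \text{ for }t\ge t_0.
\end{equation}

\medskip\noindent\emph{Step 1: dissipation inequalities.}
Define
\[
E_0=\frac{s\T Js}{2k},\qquad E=E_0+\frac{z\T Mz}{2\sigma},\qquad \Phi=2\Psi-\frac{S\T JS}{2k},\qquad N=|\omega|^2+|S|^2 .
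\]
Note that $|s|^2\le2N$, $|\Phi|\le C$ and $|\dot\Phi|\le3|S||\omega|$. By Lemma~\ref{lem:S}(a),
\[
s\T G=(J\omega)\T(H\omega+\omega\times S)+S\T JH\omega=\omega\T JH\T\omega+S\T J\dot S .
\]
Since $\|JH\T\|\le1$, it follows that
\begin{equation}\label{eq:key}
\frac{s\T G}{k}-|s|^2+\dot\Phi=\frac{\omega\T JH\T\omega}{k}-|\omega|^2-|S|^2\le-\eta N .
\end{equation}
Now $\dot E=s\T G/k-|s|^2+s\T p+z\T Mu$. For small $\ell$ and admissible $b$, Young's inequality gives
\begin{equation}\label{eq:weak}
\dot E+\dot\Phi\le-\tfrac\eta2N+Cb^2+b|z| .
\end{equation}

To obtain dissipation in $z$ we add a cross term. It is saturated in $z$ because $G$ is quadratic in $\omega$. Let
\[
\phi=\frac{z}{\sqrt{1+|z|^2}},\qquad g=z\T\phi,\qquad X=-\frac{s\T J\phi}{km}.
\]
Then $|\phi|^2\le\min\{1,g\}$, $\|\partial\phi/\partial z\|\le1$, $|X|\le\kappa E$, and
\begin{equation}\label{eq:zg}
|z|\le2g+2\sqrt g .
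\end{equation}
From \eqref{eq:sz}, $\sigma\le k$, $k,m\ge1$ and $|G|\le|\omega|^2+|\omega|$, we get
\[
\dot X\le-g+|\phi|\big(|G|+|s|+|p|\big)+\kappa|s|^2+b|s|\le-\tfrac12g+C(N+b^2).
\]
Fix $\beta\in(0,1/(2\kappa)]$ with $\beta C\le\eta/4$ for this last $C$, and set $W=E+\beta X$. Then $E/2\le W\le2E$. If $b_0\le\beta/16$, then \eqref{eq:zg} gives $b|z|\le\beta g/4+Cb^2$. Adding $\beta\dot X$ to \eqref{eq:weak} proves the first inequality below, and $|\dot\Phi|\le3|S||\omega|$ then gives the second:
\begin{align}
\dot W+\dot\Phi&\le-c(N+g)+Cb^2,\label{eq:A}\\
\dot W&\le-c(|s|^2+g)+C(|S|^2+b^2).\label{eq:B}
\end{align}
When $m=1$ we can instead treat $z$ as an input. In that case \eqref{eq:key} gives, in the same way,
\begin{align}
\dot E_0+\dot\Phi&\le-cN+C(|z|^2+b^2),\label{eq:C}\\
\dot E_0&\le-c|s|^2+C(|S|^2+|z|^2+b^2).\label{eq:D}
\end{align}

\medskip\noindent\emph{Step 2: bounds on $s$ and $z$.}
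Suppose that on an interval starting at $t_0$, $b$ is admissible and $|S|+b\le a$, where $0<a\le2$. We claim that on this interval
\begin{equation}\label{eq:inner}
|s|+|z|\le Ca\qquad\text{for }t\ge t_0+T .
\end{equation}
Here $T$ depends only on $K,\kappa,\eta$, $a$, the gains and a bound on $(s,z)(t_0)$, and $T=0$ if $s(t_0)=z(t_0)=0$.

By \eqref{eq:B}, $\dot W\le-a^2$ unless $|s|^2+g\le Ca^2$. In the latter case $|s|+|z|\le Ca$ by \eqref{eq:zg}, and so $W\le Ca^2/\sigma$. By \eqref{eq:trap}, $W\le Ca^2/\sigma$ after a delay of the stated kind. This gives $|z|\le Ca$, and also $|s|\le Ca$ if $\sigma=k$. Otherwise $m=1$, and \eqref{eq:D} and \eqref{eq:trap} give $E_0\le Ca^2/k$ after a second such delay. This proves \eqref{eq:inner}.

The choice $b=b_0$, $a=2$ is always allowed and gives $W(t)\le\max\{W(0),C/\sigma\}$. Hence solutions exist for all $t\ge0$, and those starting in a compact set $\cB$ stay in one compact set of $(Q,s,z)$.

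We need one more bound for slow integrators. Let $\sigma\le1$, so that $m=1$, and put $a=\sqrt\sigma+b_0$. By \eqref{eq:A}, $\dot W+\dot\Phi\le-a^2$ unless $|s|+|z|\le Ca$. Also $|\Phi|\le C\le Ca^2/\sigma$. Applying \eqref{eq:trap} to $W+\Phi$ shows that solutions from $\cB$ satisfy
\begin{equation}\label{eq:slow}
|z|\le C(\sqrt\sigma+b_0)\qquad\text{for }t\ge T' .
\end{equation}

\medskip\noindent\emph{Step 3: the solution $x^*$.}
We show that the solution starting from $(Q,s,z)=(I,0,0)$ satisfies
\begin{equation}\label{eq:star}
d(Q,I)+|s|+|z|\le C\eps\qquad\text{for all }t\ge0,
\end{equation}
which gives (i). If $w_1=0$ and $\dot w_0=0$, this point is an equilibrium, so assume $\eps>0$.

For $Q=\exp\theta^\times$ we have $2\Psi=\theta\T H_0\theta+O(|\theta|^3)$ and $S=H_0\theta+O(|\theta|^2)$, with $0<H_0\le I$. So there is $r_0>0$, depending only on $K$, such that
\[
c\,d(Q,I)^2\le\Phi\le C|S|^2\qquad\text{when }d(Q,I)\le r_0 .
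\]
Consider an interval $[0,t_1]$ on which $\Theta=\max d(Q,I)\le r_0$. There $b=\ell\Theta+\eps$ is admissible. By \eqref{eq:A}, $\dot W+\dot\Phi\le-b^2$ unless $|S|+|s|+|z|\le Cb$. Since $W+\Phi$ starts at zero, \eqref{eq:trap} gives $W+\Phi\le Cb^2(1+1/\sigma)$.

If $\sigma\ge1$, this implies $\Theta\le Cb$. If $\sigma<1$, it implies $|z|\le Cb$; then $m=1$, and \eqref{eq:C} and \eqref{eq:trap} give $E_0+\Phi\le Cb^2$. In both cases $\Theta\le C(\ell\Theta+\eps)$. For small $\ell$ and $\eps$ we conclude that $\Theta\le C\eps<r_0$. By continuity the solution never reaches distance $r_0$, so this bound holds for all time. Finally, \eqref{eq:inner} with $a=C\eps$ and $T=0$ gives \eqref{eq:star}.

\medskip\noindent\emph{Step 4: pairs of solutions near a critical point.}
For $0<r\le1/2$, use coordinates $Q=Q_i\exp\theta^\times$ on
\[
\cU_i=\{(Q,s,z):\ d(Q,Q_i)\le r,\ |s|\le r,\ |z|\le r\},\qquad i=0,1,2,3 .
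\]
The first two equations of \eqref{eq:sz} read
\[
\dot\theta=s-H_i\theta+n_1(\theta,s),\qquad
J\dot s=JH_i(s-H_i\theta)+n_2(\theta,s)+k(mz-s+p).
\]
The smooth maps $n_1,n_2$ vanish at the origin together with their first derivatives, so they are $Cr$-Lipschitz on $\cU_i$. By \eqref{eq:flip}, $p$ is $C\ell$-Lipschitz in $(\theta,s)$ there. The equation for $z$ is affine.

Let $\Delta$ denote the difference between two solutions that lie in $\cU_i$, and set
\[
q=\frac{\Delta s\T J\Delta s}{2k}+\frac{\Delta z\T M\Delta z}{2\sigma}+\Delta\theta\T P_i\Delta\theta,\qquad P_i=H_i-\frac{H_iJH_i}{2k}.
\]
The terms containing $\Delta z$ cancel in $\dot q$. With $y=\Delta s-H_i\Delta\theta$, what remains is
\[
\dot q=\frac{y\T JH_iy}{k}-|y|^2-|H_i\Delta\theta|^2+2\Delta\theta\T P_i\Delta n_1+\Delta s\T\Big(\frac{\Delta n_2}{k}+\Delta p\Big).
\]
The first three terms sum to at most $-\eta|y|^2-|H_i\Delta\theta|^2$, and $H_i$ is invertible. The others are at most $C(r+\ell)(|\Delta\theta|^2+|\Delta s|^2)$. We now fix $r$, depending only on $K,\kappa,\eta$, so that for small $\ell$
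\begin{equation}\label{eq:q}
\dot q\le-c\big(|\Delta\theta|^2+|\Delta s|^2\big).
\end{equation}

For $i=0$ we have $P_0\ge H_0/2$, so $q$ is positive definite. Moreover,
\[
\ddt(-\Delta s\T J\Delta z)\le-\tfrac12km|\Delta z|^2+C'\big(|\Delta\theta|^2+|\Delta s|^2\big).
\]
Adding a small multiple of $-\Delta s\T J\Delta z$ to $q$ gives a positive definite form with negative definite derivative. Hence two solutions that lie in $\cU_0$ during $[t_0,t]$ satisfy
\begin{equation}\label{eq:contr}
\dist\big(x(t),\tilde x(t)\big)\le C'e^{-c'(t-t_0)}\dist\big(x(t_0),\tilde x(t_0)\big).
\end{equation}

For $i\ge1$, take two solutions that lie in $\cU_i$ during $[t_0,t_0+T]$ and differ at $t_0$ only by $\Delta\theta=\xi e_i$. By Lemma~\ref{lem:S}(c), $-q(t_0)\ge c\xi^2$. At all times $-q\le\frac32|\Delta\theta|^2\le C$, so \eqref{eq:q} gives $\ddt(-q)\ge c\,(-q)$. Therefore $|\xi|\le Ce^{-cT}$. By Fubini's theorem,
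\begin{equation}\label{eq:thin}
\vol\{(Q,s,z)(t_0):\ \text{the solution lies in $\cU_i$ during }[t_0,t_0+T]\}\le Ce^{-cT}.
\end{equation}

\medskip\noindent\emph{Step 5: the route of a solution.}
We claim that if $b_0$ is small, then for each compact $\cB$ there is $T_0'$ with the following property. For every solution from $\cB$, one can delete from $[0,\infty)$ at most four intervals, each of length at most $T_0'$, so that on each remaining interval the solution lies in a single $\cU_i$. If $i=0$, that interval is unbounded.

Choose $r_1\in(0,r]$ with $2Cr_1\le r$, where $C$ is the constant in \eqref{eq:inner}, and require $b_0\le r_1$. Let $\chi>0$ be the minimum of $|S|$ over the attitudes at distance at least $r_1/2$ from all $Q_i$. Suppose for the moment that, from some time $T'$ on, there are continuous functions $U$ and $\bar N\ge N$ of the state with
\begin{equation}\label{eq:U}
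\dot U\le-c_1\bar N+C_1a^2,\qquad |U-2\Psi|\le\Lambda\bar N\ \text{ whenever }\bar N\le1 .
\end{equation}
Choose $\rho\in(0,\chi)$, depending only on $K,r_1,c_1,\Lambda$, so small that $\bar N\le\rho^2$ implies
\[
d(Q,Q_i)<r_1/2\quad\text{and}\quad|U-2\Psi(Q_i)|<c_1\chi r_1/4\qquad\text{for some }i .
\]
Call a time $t\ge T'$ with $\bar N\le\rho^2$ \emph{calm}. Assume that $a\le a(\Lambda):=\rho\sqrt{c_1/(2C_1)}$. At all other times $t\ge T'$ we have $\dot U\le-c_1\bar N/2\le-c_1\rho^2/2$. As $U$ is bounded by Step~2, intervals without a calm time have uniformly bounded length.

Begin a \emph{visit} to $Q_i$ at the first calm time, with $i$ as above. End it when $d(Q,Q_i)$ first equals $r_1$, if that happens. Begin the next visit, say to $Q_j$, at the next calm time, and so on. Between the last calm time of a visit and the start of the next visit, $Q$ crosses the shell $r_1/2\le d(Q,Q_i)\le r_1$. Over this period
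\[
\int\bar N\,\mathrm dt\ge\int2|S||\omega|\,\mathrm dt\ge\chi r_1,
\]
so $U$ falls by at least $c_1\chi r_1/2$. Consequently $\Psi(Q_j)<\Psi(Q_i)$. There are thus at most four visits, and a visit to $Q_0$ never ends.

During a visit $|S|+b_0\le2r_1$. By \eqref{eq:inner}, the solution lies in $\cU_i$ after a uniformly bounded initial part of the visit. Deleting each such initial part, together with the gap before it, proves the claim under \eqref{eq:U}.

It remains to verify \eqref{eq:U}, with $c_1,C_1$ depending only on $K,\kappa,\eta$. There are two cases, separated by $\sigma_0=\min\{1,a(2)^2/4\}$.
\begin{itemize}
\item If $\sigma\le\sigma_0$, take $U=E_0+\Phi$ and $\bar N=N$. By \eqref{eq:C} and \eqref{eq:slow}, \eqref{eq:U} holds with $\Lambda=2$ and $a=\sqrt\sigma+b_0$. It suffices that $b_0\le a(2)/2$.
\item If $\sigma>\sigma_0$, take $U=W+\Phi$ and $\bar N=N+g$. By \eqref{eq:A} and \eqref{eq:zg}, \eqref{eq:U} holds with $\Lambda=16/\sigma_0$ and $a=b_0$. It suffices that $b_0\le a(16/\sigma_0)$.
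\end{itemize}
The constants $c_1,C_1$ come from \eqref{eq:A}, \eqref{eq:C} and \eqref{eq:slow}, and do not depend on $\sigma_0$. Both thresholds for $b_0$ therefore depend only on $K,\kappa,\eta$. We now fix $\eps_0\le r/4$ so that all the smallness requirements above hold and the right side of \eqref{eq:star} is at most $r/2$.

\medskip\noindent\emph{Step 6: the volume estimate.}
Solutions from $\cB$ stay in a compact subset of $\SO\times\bR^6\subset\bR^{15}$. On it the vector field \eqref{eq:sz} is $L'$-Lipschitz in the state, uniformly in $t$. By Gr\"onwall's inequality, the map from the state at time $t$ back to the initial state is $e^{L't}$-Lipschitz. It therefore enlarges nine-dimensional volume by at most $e^{9L't}$.

Let $Z_t\subset\cB$ be the set of initial states whose solution lies in one of $\cU_1,\cU_2,\cU_3$ throughout $[t,\alpha t]$. By \eqref{eq:thin}, we can fix $\alpha\ge2$ so large that
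\[
\vol Z_t\le C'e^{9L't-c(\alpha-1)t}\le C'e^{-t}.
\]
For $t>T_0'$, consider the nine intervals $[\alpha^nt,\alpha^{n+1}t]$, $n=0,\dots,8$. Each interval deleted in Step~5 meets at most two of them, so one of the nine meets no deleted interval. Hence either the initial state lies in $\bigcup_{n=0}^8Z_{\alpha^nt}$, or the solution lies in $\cU_0$ from time $\alpha^9t$ on. Let $\cB_T\subset\cB$ be the set of initial states whose solution is outside $\cU_0$ at some time $t\ge T$. We have shown that
\begin{equation}\label{eq:tail}
\vol\cB_T\le C'e^{-T/\alpha^9},\qquad T\ge0 .
\end{equation}

The solution $x^*$ stays in $\cU_0$, at distance at least $r/2$ from its boundary. So \eqref{eq:contr} gives uniform local exponential stability. It also gives exponential convergence to $x^*$ from every point of $\cB$ outside the null set $\bigcap_T\cB_T$. The state space is a countable union of compact sets, so almost every solution converges to $x^*$. The set of initial states attracted to $x^*$ is open, by uniform local stability and continuous dependence. This proves (ii).

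For (iii), split $\cB$ into $\cB_{t/2}$ and its complement. On the first part the integrand is bounded and \eqref{eq:tail} applies. On the second part \eqref{eq:contr} applies with $t_0=t/2$.
\end{proof}

The null set in (ii) lies in the full state space, which includes the integrator. By Fubini's theorem, for almost every $F_I(0)$ convergence holds from almost every $(Q(0),\omega(0))$. We do not claim this for each prescribed $F_I(0)$, such as the value $0$ used in~\cite{EWS}. However, adding a constant to $D$ preserves the hypotheses and is equivalent to shifting $F_I$. So it does hold with $F_I(0)=0$ for almost every constant bias torque.

\subsection{Robustness to disturbance torque and model error}
Under \eqref{eq:damp} and \eqref{eq:stiff}, Theorem~\ref{thm:main} gives exact almost global tracking for every $k_I>0$ whenever $w$ is constant. This covers:
\begin{itemize}
\item any reference satisfying (A2), with $\hat J=J$ and constant $D$;
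\item constant $\Omega^d$, with no feedforward and $D=D(\Omega)$;
\item constant $R_d$, with no feedforward and $D=D(R,\Omega)$, for example an unknown gravity torque.
\end{itemize}
For varying $w$, the next theorem determines the worst limiting error up to a constant factor.

\begin{theorem}\label{thm:rob}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] Almost every solution satisfies
\[
\limsup_{t\to\infty}\cE(t)\le\frac{C_0}{k_P}\Big(\limsup_{t\to\infty}|w_1|+\frac{\jb}{\mu}\limsup_{t\to\infty}|\dot w_0|\Big).
\]
In particular, $\cE\to0$ for almost every solution if $w_1\to0$ and $\dot w_0\to0$.
\item[(b)] Keep the gains and the bounds $\gamma,\delta$, and let $J=M=\jb I$ and $R_d\equiv I$. There is a disturbance $D(t)$ satisfying (A3) for which almost every solution has $\limsup\cE(t)\ge\eps/8$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the units and variables of the previous proof.

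(a) Apply Step~3 from an initial time $t_0$, with $\gamma$ and $\delta$ replaced by the suprema of $|w_1|$ and $|\dot w_0|$ over $[t_0,\infty)$. The resulting solution obeys the corresponding error bound and stays in $\cU_0$. By \eqref{eq:contr} it is asymptotic to $x^*$. Let $t_0\to\infty$ and use Theorem~\ref{thm:main}(ii).

(b) Take $D=-w(t)$, $Q=\exp(\vartheta e_3^\times)$, and all vectors along $e_3$, treated as scalars. Then $S=\sin\vartheta$, and the closed loop is
\[
s=\dot\vartheta+\sin\vartheta,\qquad \ddot\vartheta=k_IF_I-ks-w,\qquad \dot F_I=-ks .
\]
Note that $\cE\ge|s|$. Let $\lambda=\sqrt{kk_I}$ and $0\le A\le1/2$. Put $s=A\cos\lambda t$ and $F_I=\dot s/k_I$, and let $\vartheta$ solve $\dot\vartheta=s-\sin\vartheta$ with $\vartheta(0)=0$. Then $|\vartheta|\le\arcsin A$ and $|\dot\vartheta|\le2A$. This is a closed loop solution for
\[
w=\dot\vartheta\cos\vartheta-ks,\qquad |w|\le3kA .
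\]
With $w_1=w$ we may therefore take $A=\gamma/(3k)$.

If $k_I\ge k$, then $\lambda=\mu\ge1$ and $|\dot w|\le A(\lambda+2+4A^2+k\lambda)\le5k\mu A$. With $w_0=w$ we may take $A=\delta/(5k\mu)$. If $k_I<k$, use instead the ramp $w=w_0=\delta t$. It admits the solution $\sin\vartheta\equiv-A$, $k_IF_I=\delta t-kA$, with $A=\delta/(k\mu)$.

Each of these solutions has $|\vartheta|,|s|,|z|\le4A\le r$. It thus stays in $\cU_0$ and is asymptotic to $x^*$. So almost every solution has $\limsup\cE\ge A$. The better of the two choices gives $A\ge\max\{\gamma/(3k),\delta/(5k\mu)\}\ge\eps/8$.
\end{proof}

Suppose, for instance, that $w$ has a bounded continuous derivative, and fix $k_P,k_D$ satisfying \eqref{eq:damp} and $\jb\nu^2<\eps_0k_P$. Then the limiting error of almost every solution is $O(k_I^{-1/2})$ as $k_I\to\infty$, even with no feedforward.

\section{Examples and Comparisons}\label{sec:ex}
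The examples in this section are analytical. They have $J=M=\jb I$ and $w=0$, and their closed loops are autonomous with an equilibrium at $(I,0,0)$. We keep the units in which $\jb=1$ and $k_P=k_D=k$, now with any $k>0$. Recall that if a real cubic $\zeta^3+a_2\zeta^2+a_1\zeta+a_0$ has no root with positive real part, then $a_0,a_1,a_2\ge0$ and $a_1a_2\ge a_0$.

\subsection{Exactness of the damping threshold}
\begin{corollary}\label{cor:iff}
Fix $K$ as in \eqref{eq:K}, $\kappa$, $\jb$ and $k_P,k_D>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $k_D^2>\jb k_P$.
\item[(b)] There is $\nu>0$ such that, for every $k_I>0$, every allowed $M,\hat J$, and all data satisfying (A1) and (A2) with constant $w$, the equilibrium $(I,0,w/k_I)$ is stable and attracts almost every solution.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $\eta=1-\jb k_P/k_D^2$ and $\eps=0$ shows that (a) implies (b). If (a) fails, then $k\le1$. Given $\nu>0$, take $R_d\equiv I$ and $D=\nu\Omega$. The linearization about the axis $e_3$ has characteristic polynomial
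\[
\zeta^3+(k-\nu)\zeta^2+k(1+k_I)\zeta+kk_I .
\]
Here $a_1a_2-a_0=k[(k-\nu)(1+k_I)-k_I]$, which is negative for large $k_I$. So the equilibrium is unstable.
\end{proof}

When $k_D^2<\jb k_P$, the same computation gives instability for large $k_I$ with $D=0$.

\subsection{Necessity of the stiffness condition}
Take $R_d\equiv I$ and $D=\nu^2S(R)$, which satisfies (A2) by Lemma~\ref{lem:S}(b). The characteristic polynomial for the axis $e_3$ is
\[
\zeta^3+k\zeta^2+(k-\nu^2+kk_I)\zeta+kk_I .
\]
If $k<\nu^2$, that is $k_P<\jb\nu^2$ in the original units, then $a_1<0$ for small $k_I$ and the equilibrium is unstable. The bound on $\jb\nu^2/k_P$ in \eqref{eq:stiff} is thus necessary, apart from the value of $\eps_0$.

\subsection{Comparing with the original stability statement}
Consider the law of~\cite{EWS}, so that $M=\hat J=J$, with any positive gains, $D=0$ and $\Omega^d=\nu e_3$. Then $f=v\times\omega$. Write $H_0=\diag(h_1,h_2,1)$. The linearization transverse to $e_3$ has characteristic polynomial
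\[
\pi_1(\zeta)\pi_2(\zeta)+\nu^2\zeta^4,\qquad \pi_j(\zeta)=\zeta^3+k\zeta^2+k(h_j+k_I)\zeta+kk_Ih_j .
\]
Substitute $\zeta=\xi/\sqrt\nu$ and let $\nu\to\infty$. The polynomial converges locally uniformly to $\xi^4+k^2k_I^2h_1h_2$, which has roots with positive real part. By Hurwitz's theorem on zeros of limits, the zero-error equilibrium is unstable for every sufficiently fast steady spin.

Theorem~1 of~\cite{EWS} therefore requires a condition relating the gains to the reference, even when $k_I<k_D$. The derivative of the Lyapunov function in that paper contains a term $-F_I\T(J\Omega\times\omega)$ that is omitted there. Conditions \eqref{eq:damp} and \eqref{eq:stiff} are sufficient for that law, as a special case of Theorem~\ref{thm:main}.

\section{Conclusion and Future Work}\label{sec:conc}
Under (A1)--(A3) and two gain conditions, the PID feedback of~\cite{EWS} drives almost every solution exponentially to one motion near the reference, with or without an inertia model. The worst limiting error is of order $(\gamma+\jb\delta/\mu)/k_P$, and $k_D^2>\jb k_P$ is the exact condition for robust almost global stability at every integral gain.

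Three questions remain. We have not computed useful numerical values of $\eps_0$ and $C_0$. When $k_D^2\le\jb k_P$, we have not determined which individual values of $k_I$ still give almost global convergence. Finally, the analysis assumes unlimited torque and exact measurements, and both assumptions should be relaxed before very large integral gains are used in practice.

\end{document}
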